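# Arbitrary and Undecidable Horizon Effects in a Discounted Groundwater Management Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Huh, Krishnamurthy and Weber proved that, in a discrete-time groundwater model with an integral pumping cost, a longer horizon never raises the optimal pumping quantity. They left open whether this can fail under the traditional cost $c(x)w$. Fix any discount factor in $(0,1)$, let the unit cost be linear in depth, and mix the two costs with any positive weight on the traditional one. For stocks below ground level, we show that (i) every set of integers $n\ge2$ is, in some instance, exactly the set of horizons at which one more period raises optimal pumping at some stock, and (ii) for rational data, it is undecidable whether there is any such horizon. Both results hold with a fixed recharge distribution and a concave, continuously differentiable, piecewise quadratic benefit. In all the instances used, the optimal decision is unique and is nondecreasing in the stock.

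## 1 Introduction

This paper concerns how the optimal withdrawal from a single-cell aquifer with random recharge depends on the planning horizon. We use the discrete-time model that goes back to Burt [3]. The traditional cost of pumping a quantity $w$ from a stock $x$ is

$$C(x,w)=c(x)w. \tag{1}$$

Huh, Krishnamurthy and Weber [5] replaced it by

$$C(x,w)=\int_{x-w}^{x}c(z)\,dz. \tag{2}$$

Write $w_n(x)$ for the optimal withdrawal with $n$ periods to go. Suppose that $c$ is nonnegative, nonincreasing and convex, that the benefit is concave and nondecreasing, and that the recharges are i.i.d. It is shown in [5] that model (2) then has four properties:

- **Property** (a): $w_n(x)$ maximizes a concave function of $w$,
- **Property** (b): $w_n(x)$ is nondecreasing in $x$,
- **Property** (c): $x-w_n(x)$ is nondecreasing in $x$, and
- **Property** (d): $w_{n+1}(x)\le w_n(x)$ for all $n$ and $x$.

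Those authors gave examples in which (a), (b) and (c) fail under (1), and recorded that they had none for (d). Other positive results on monotonicity are in Knapp and Olson [6] and Krishnamurthy [8]. We have not found a counterexample to (d) under (1) in the literature.

We give a three-period counterexample in Section 2. Such an example leaves several hopes alive. Property (d) might hold for long horizons, or when the problem is concave and (b) holds, or under some condition on the data that could be checked and was both necessary and sufficient. Our main results rule out all three.

We take the unit cost to be linear in depth, as in Gisser and Sánchez [4]. With ground level at $x=0$, let $c(x)=\max(-x,0)$ and

$$C_\theta(x,w)=\theta\,c(x)w+(1-\theta)\int_{x-w}^x c(z)\,dz,\qquad 0\le\theta\le1. \tag{3}$$

Thus $\theta=1$ is model (1) and $\theta=0$ is model (2). The *reversal set* of an instance is

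$$F=\{n\ge1:\ w_{n+1}(x)>w_n(x)\text{ for some }x<0\}.$$

If $\theta=0$, then $F$ is empty by [5, Corollary 1]. For every $\theta$ we have $1\notin F$, because the myopic withdrawal is an upper bound.

In Section 3 we show that, for every $\theta>0$ and every discount factor in $(0,1)$, there is no other restriction: any subset of $\{2,3,\dots\}$ is a reversal set. For example, there is an instance in which passing from $n$ to $n+1$ periods raises pumping at a certain stock whenever $n$ is prime, and raises it at no stock $x<0$ otherwise. We also show that no algorithm can tell from rational data whether $F$ is empty. For $x<0$, our instances satisfy (b), and they satisfy (a) on the range of withdrawals that do not exceed satiation and that keep the next stock below ground level.

## 2 Model

Let $B$ be the benefit function, $R\ge0$ the recharge, and $\delta$ the discount factor. Recharges in different periods are i.i.d. Put $V_0=0$ and

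$$U_n(x,w)=B(w)-C_\theta(x,w)+\delta E[V_{n-1}(x-w+R)],\qquad V_n(x)=\max_{w\ge0}U_n(x,w).$$

As in [5], $w_n(x)$ is the supremum of the maximizers. Our benefit functions are continuous and eventually constant, so the maxima exist.

Since $C_\theta$ is nonincreasing in $x$, each $V_n$ is nondecreasing. A withdrawal larger than $w_1(x)$ earns strictly less than $w_1(x)$ does in the current period, and it leaves less water. Hence $w_n\le w_1$, and $1\notin F$.

EXAMPLE. Let $\theta=\delta=1$, let $R=1$ surely, and start at $x=-2$. Let $B$ interpolate linearly between $B(0)=0$, $B(2)=18$ and $B(8)=35$, and be constant thereafter. For $n\le3$, the plan that withdraws $u_1,\dots,u_n$ earns

$$\sum_{t}\,[B(u_t)-(3-t)u_t]-\sum_{s<t}u_su_t .$$

Lowering a coordinate from above $8$ to $8$ loses nothing, and is a strict gain for $u_1$. On each box of the grid $\{0,2,8\}^n$, the reward is affine in each coordinate separately. Sorting an unsorted plan into nondecreasing order is a strict gain. It therefore suffices to compare the sorted grid plans.

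| Plan | 00 | 02 | 08 | 22 | 28 | 88 |
|---|---|---|---|---|---|---|
| Reward | 0 | 16 | **27** | 26 | 25 | −18 |

| Plan | 000 | 002 | 008 | 022 | 028 | 088 | 222 | 228 | 288 | 888 |
|---|---|---|---|---|---|---|---|---|---|---|
| Reward | 0 | 18 | 35 | 30 | 35 | −2 | **36** | 29 | −20 | −111 |

Thus $w_2(-2)=0$ and $w_3(-2)=2$, and Property (d) fails under (1).

The instances of Section 3 are much better behaved than this one. Given $\varepsilon>0$, call $(B,R)$ *regular* if the following hold.

- **(R1)** $R$ is uniform on a finite arithmetic progression of positive numbers.
- **(R2)** $B$ is concave, nondecreasing, continuously differentiable, and made of finitely many quadratic pieces. It is constant beyond a satiation level $\bar w$, and $|B''+\theta|\le\varepsilon$ on each piece in $[0,\bar w]$.
- **(R3)** For all $n$ and $x<0$, the function $U_n(x,\cdot)$ is strictly concave on
$$I(x)=\{w\in[0,\bar w]:\ x-w+\max R<0\}.$$
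Its maximizer over all $w\ge0$ is unique, lies in $I(x)$, and is nondecreasing in $x$.

By (R3), an optimally managed stock that starts below ground level stays there.

## 3 Analysis

Throughout this section we fix $\delta\in(0,1)$, $\theta\in(0,1]$ and $0<\varepsilon\le\min(\theta,1/4)$, and we put $k=1-\delta$. The first theorem identifies all possible reversal sets. The second shows that Property (d) admits no algorithmic test.

**Theorem 1.** *There are a recharge $R$, uniform on 140 points, a stock $x_0<0$, and constants $M$, $w_\infty$ and $\lambda\in(0,1)$ with the following property. For every $A\subseteq\{2,3,\dots\}$, there is a benefit function $B$, with real coefficients and at most $M$ pieces, such that*

(i) *$(B,R)$ is regular,*

(ii) *$F=A$, and*

(iii) *for $n\ge2$, $w_n(x_0)$ equals $w_\infty-\lambda^n$ if $n\in A$, and $w_\infty+\lambda^n$ otherwise.*

**Theorem 2.** *Let $\delta,\theta,\varepsilon$ be rational. There is a recharge $R$ with rational values for which the following problem is undecidable: given $B$ with rational breakpoints and coefficients such that $(B,R)$ is regular, is $F$ empty? This remains so if $F$ is known either to be empty or to contain all large $n$.*

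The proofs start from the identity $C_\theta(x,w)=C_0(x,w)-\theta w^2/2$ for $x\le0$. Below ground level, we thus have model (2) with the benefit $B(w)+\theta w^2/2$, which need not be concave. Its concave pieces pass a change in the future value of water back to the present with a positive sign. Its convex pieces, however slight their curvature, pass it back with a negative sign. Averaging over the recharge adds these effects.

Lemma 1 gives the first-order conditions, and Lemma 2 shows that each value of the recharge can be given its own response. Lemma 3 combines the responses so that they carry out a piecewise linear recursion exactly, while controlling Property (d) at every stock below ground level.

In the lemmas it is convenient to measure the stock from a lower datum. Ground level is then some $\bar x>0$, we have $c(x)=(\bar x-x)^+$, and $\bar x$ replaces $0$ as the bound on stocks in the definitions of $F$ and (R3). Piecewise linear functions are continuous and have finitely many pieces.

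**Lemma 1.** *Let $Y\ge2$, and let $\phi:\mathbb R\to[-Y/2,Y/2]$ be piecewise linear and $\varepsilon$-Lipschitz. Let $R$ satisfy (R1). Put $m=\delta E[R]/k$ and $\bar x=Y+\max R+1$, and define $B$ by $B(0)=0$ and*

$$B'(w)=\big(\bar x+m+k\phi(w)-\theta w\big)^+. \tag{4}$$

*Then $(B,R)$ is regular. There are continuous functions $P_n$ on $\mathbb R$ such that, with $S_n(y)=\delta E[P_{n-1}(y+R)]$ for $n\ge2$, the following hold.*

(i) *For $x<\bar x$, a number $w>0$ equals $w_n(x)$ if and only if*

$$m+k\phi(w)+x-w=0\quad(n=1),\qquad \phi(w)+x-w=S_n(x-w)\quad(n\ge2).$$

*In that case $P_n(x)=\phi(w)$.*

(ii) *If $n\ge2$ and $S_{n+1}\ge S_n$ on $[-Y,Y]$, then $n\notin F$.*

*Proof.* The expression inside the positive part in (4) is positive at $0$ and has slope at most $k\varepsilon-\theta<0$. Its zero is $\bar w$, and (R2) follows.

We first study the model in which the positive parts are removed from both $c$ and $B'$, and mark its quantities with a hat. Following [5], we separate the integral of the unit cost from the value function. Let $f(w)=\int_0^w(m+k\phi)$ and $y=x-w$. The one-period reward is

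$$f(w)+xw-w^2/2=f(w)+x^2/2-y^2/2 .$$

Hence

$$\hat U_n(x,w)=x^2/2+f(w)+W_n(y),\qquad W_n(y)=-y^2/2+\delta E[\hat V_{n-1}(y+R)].$$

We claim that $\hat V_n$ is nondecreasing and convex, and that $\hat V_n(x)-(1/2+k/4)x^2$ is concave. This holds for $n=0$; assume it for $n-1$. Then $W_n(y)+ky^2/4$ is concave, since $-1/2+\delta(1/2+k/4)+k/4\le0$. Also $f(w)-kw^2/8$ is concave, since $\varepsilon\le1/4$. Therefore

$$\hat U_n(x,w)-\Big(\frac12+\frac k4\Big)x^2=\Big[f(w)-\frac k8w^2\Big]+\Big[W_n(y)+\frac k4y^2\Big]-\frac k8(x+y)^2$$

is jointly concave in $(x,w)$ and strongly concave in $w$. So it has a unique maximizer $\hat w_n(x)$ over $w\ge0$, and its maximum is concave in $x$. For fixed $w\ge0$, $\hat U_n$ is nondecreasing and convex in $x$, and hence so is $\hat V_n$. This proves the claim. The two curvature bounds also show that $\hat V_n$ is continuously differentiable.

Define $P_n(x)=(\hat V_n'(x)-x-m)/k$. Using $km=\delta E[R]$, we obtain

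$$\partial_w\hat U_1=m+k\phi(w)+y,\qquad \partial_w\hat U_n=k\,[\phi(w)+y-S_n(y)]\quad(n\ge2). \tag{5}$$

Since $W_n$ is concave, $\partial_w\hat U_n$ is nondecreasing in $x$. Thus $\hat w_n$ is nondecreasing.

Now let $w=\hat w_n(x)$ and $y=x-w$. For $h\ge-w$,

$$\hat V_n(x+h)\ge(x+h)^2/2+f(w+h)+W_n(y),$$

with equality at $h=0$. It follows that

$$P_n(x)\ge\phi(w),\quad\text{with equality if }w>0. \tag{6}$$

We next show that

$$y\le Y\ \text{ always},\qquad y\ge-Y\ \text{ if } n\ge2 \text{ and } w>0. \tag{7}$$

The derivative (5) is nonpositive at the optimum. For $n=1$ this gives $y\le Y$ at once. Let $n\ge2$ and suppose that $y>Y$. By induction $\hat w_{n-1}(y+R)>0$, so (6) gives $S_n(y)\le Y/2$. Then $y\le S_n(y)-\phi(w)\le Y$, a contradiction. For the lower bound, (6) gives $S_n\ge-Y/2$ everywhere, and $w>0$ implies $y=S_n(y)-\phi(w)\ge-Y$.

We return to the actual model. For every $x$, $U_n(x,\cdot)$ is nonincreasing beyond $\bar w$. On $[0,\bar w]$ the two models have the same benefit. The actual cost is at least the hatted cost, and the two are equal when $x\le\bar x$. By induction, $U_n\le\hat U_n$ for $w\le\bar w$, and $V_n\le\hat V_n$ on $\mathbb R$.

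Let $x<\bar x$. For $w\ge\bar w$, the hatted marginal benefit is nonpositive and the marginal cost is positive. Since $\hat V_{n-1}$ is nondecreasing, $\hat w_n(x)<\bar w$. By (7), $\hat w_n(x)\in I(x)$. Suppose inductively that $V_{n-1}=\hat V_{n-1}$ below $\bar x$. Then $U_n=\hat U_n$ on $I(x)$. Hence $\hat w_n(x)$ is the unique maximizer of $U_n(x,\cdot)$, and $V_n(x)=\hat V_n(x)$. This proves (R3), and (i) follows from (5) and (6).

For (ii), we may assume that $w=w_{n+1}(x)>0$. By (7), $y=x-w\in[-Y,Y]$. By (5),

$$\partial_w\hat U_n(x,w)=k[S_{n+1}(y)-S_n(y)]\ge0,$$

so $w_n(x)\ge w$. □

Call a function on $\mathbb R$ *small* if it is piecewise linear, $(\varepsilon/2)$-Lipschitz, and bounded in absolute value by $1$. A *tap* is a pair $(a,G)$ consisting of a real number and a small function.

**Lemma 2.** *Let $(a_j,G_j)$, $1\le j\le J$, be taps with $\sum_ja_j=0$, let $H$ be small, and put $Y=2\max_j|a_j|+2$. In Lemma 1 we can choose $\phi$, and $R$ uniform on points $r_1,\dots,r_J$ depending only on $\delta,\varepsilon,J,Y$, so that the following hold.*

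(i) *$S_2=\delta H$ on $[-Y,Y]$.*

(ii) *Suppose that $n\ge2$ and $|S_n|\le1$ on $[-Y,Y]$. For each $y\in[-Y,Y]$ and each $j$, the equation*

$$s=S_n\big(a_j+s-G_j(y-s)\big) \tag{8}$$

*has a solution $s_j\in[-1,1]$. For any such solutions,*

$$w_n(y+r_j)=r_j-a_j+y-s_j+G_j(y-s_j), \tag{9}$$

$$S_{n+1}(y)=\frac\delta J\sum_{j=1}^J G_j(y-s_j). \tag{10}$$

*Proof.* Put $L=4Y+Y/\varepsilon$ and $r_j=kJL/\delta+jL$. Then $m\ge JL$. So the $2J$ points $r_j$ and $m+r_j$ are at least $L$ apart, and each is at least $L$. We require the graph of $\phi$ to contain, for each $j$, the two arcs

$$\{(r_j-a_j+t+G_j(t),\ -a_j+G_j(t)):|t|\le Y+1\},$$

$$\{(m+r_j+t+kH(t),\ H(t)):|t|\le Y\}.$$

Each arc is the graph of a piecewise linear function whose slopes are at most $(\varepsilon/2)/(1-\varepsilon/2)\le\varepsilon$ in absolute value. Its ordinates lie in $[-Y/2,Y/2]$. Its abscissas are within $2Y$ of $r_j$ or $m+r_j$, respectively, and so are positive. Consecutive arcs are at least $Y/\varepsilon$ apart horizontally. Joining them by line segments, and extending by constants at both ends, gives a function $\phi$ as required in Lemma 1.

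Let $|y|\le Y$ and $x=y+r_j$, so that $x<\bar x$. The withdrawal $w=m+x+kH(y)$ has $\phi(w)=H(y)$ and satisfies the condition of Lemma 1(i) for $n=1$. Thus $P_1(y+r_j)=H(y)$, which proves (i).

For (ii), the right side of (8) is a continuous map of $[-1,1]$ into itself, so it has a fixed point $s_j$. Let $w$ be the right side of (9). Then

$$\phi(w)=-a_j+G_j(y-s_j),\qquad x-w=a_j+s_j-G_j(y-s_j).$$

Hence $\phi(w)+x-w=s_j=S_n(x-w)$. Lemma 1(i) now gives (9), and also $P_n(y+r_j)=-a_j+G_j(y-s_j)$. Averaging over $j$ gives (10). □

We call $s_j$ the *reading* of tap $j$. It is the value of $S_n$ at a point within distance $2$ of $a_j$. That point depends on $y$, and the main work of the next lemma is to remove the effect of this dependence. Positive parts and absolute values of vectors and matrices are taken entrywise.

**Lemma 3.** *Let $\Omega$ be an $N\times N$ matrix whose first row is nonnegative, and let $Q\ge1$. Let $q_2,q_3,\ldots\in\mathbb R^N$ satisfy $q_2(1),q_3(1)\ge0$ and*

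$$q_{n+2}=\Omega\,q_n^+\qquad(n\ge2).$$

*Suppose that every coordinate of every $q_n$ is either zero or has absolute value in $[1,Q]$. Then there is a regular instance with*

$$F=\{n\ge2:q_n(1)>0\},\qquad w_n(x_0)=w_\infty+\lambda^n\big(1-2q_n(1)\big)\quad(n\ge2), \tag{11}$$

*where $x_0$ is a stock below ground level and $0<\lambda<1$.*

*The quantities $R$, $\bar x$, $x_0$, $w_\infty$, $\lambda$, and a bound on the number of pieces of $B$, depend only on $\delta,\varepsilon,\Omega,Q$. If $\delta,\theta,\varepsilon,\Omega,Q,q_2,q_3$ are rational, then the instance is rational and can be computed from them.*

*Proof.* Define $\ell_2=|q_2|$, $\ell_3=|q_3|$ and $\ell_{n+2}=|\Omega|q_n^+$. Put

$$K=Q\max\Big(1,\ \max_i\sum_l|\Omega_{il}|\Big),\qquad\sigma=\frac1{4K}.$$

Then $|q_n(i)|\le\ell_n(i)\le K$ and $\ell_n(1)=q_n(1)$. Put also

$$J=2(N^2+5N+3)+2,\qquad g=\frac{\varepsilon\sigma}2,\qquad\lambda=\frac{\delta g}{8JK}.$$

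We shall use the bounds $\sigma\le1/4$, $g\le\sigma/8$ and $K\lambda\le\sigma/64$ without further comment.

*Step 1: the taps.* Place the following $3N+3$ *sites* at $0,10,20,\dots$:

- a *null site* and a *clock*;
- an *accumulator* $i$, and *copies* $(i,1)$ and $(i,2)$, for each $i=1,\dots,N$;
- one further copy $(1,8K)$, called the *output*.

We write a point near a site $b$ as $b+v$ and call $v$ its *offset*. The *core* of the site consists of the points with $|v|\le2$.

For an interval $\Lambda\subseteq[-3,3]$, let $\rho(t)=\int_0^t\mathbf 1_\Lambda$. A *link* from the sites $(a,a')$ to the site $b$, with weight $\omega$ and interval $\Lambda$, consists of the taps $(a,G)$ and $(a',-G)$, where $G(t)=-(J\omega/\delta)\rho(t-b)$. At $y=b+v$, their readings $s,s'$ are taken in the cores of $a$ and $a'$, at the respective offsets

$$s+\frac{J\omega}\delta\rho(v-s)\qquad\text{and}\qquad s'-\frac{J\omega}\delta\rho(v-s'). \tag{12}$$

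By (10), the contribution of the link to $S_{n+1}(b+v)$ is

$$\omega\,[\rho(v-s')-\rho(v-s)], \tag{13}$$

which is at most $|\omega||s-s'|$ in absolute value. We use these links.

| Type | From | To | Weight | Interval |
|---|---|---|---|---|
| bias | (clock, null site) | each non-null site $b$ | $\beta_b$ | $[-3,3]$ |
| copy | (accumulator $i$, clock) | each copy $(i,e)$ | $e\lambda$ | $[0,1]$ |
| gate | (copy $(l,2)$, copy $(l,1)$) | accumulator $i$, for all $i,l$ | $\lambda\Omega_{il}$ | $[-1,0]$ |

Here $\beta_b=\lambda^2$ if $b$ is a copy, and $\beta_b=\lambda$ otherwise.

There are $N^2+5N+3$ links. We add two taps with $G=0$. One, numbered $j=1$, has $a_1$ at the output. The other is placed so that $\sum_ja_j=0$. Every weight has $|\omega|\le8K\lambda$, that is, $J|\omega|/\delta\le g$. So all the functions $G_j$ are small. Every site occurs among the $a_j$, so every core lies in $[-Y,Y]$.

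*Step 2: the induction hypothesis.* For $n\ge2$, a non-null site $b$, and $|v|\le5$, put

$$D_n(b+v)=-\beta_b\cdot\operatorname{length}\big([v,v+\lambda^{n-2}]\cap[-3,3]\big).$$

Put $D_n=0$ elsewhere. Then $D_{n+1}\ge D_n$. Moreover, $D_n=-\lambda^{n-1}$ on the cores of the clock and the accumulators, and $D_n=-\lambda^n$ on the cores of the copies.

Write $S_n=D_n+Z_n$ on $[-Y,Y]$. We prove the following for all $n\ge2$.

- **(H1)** $|Z_n|\le2K\lambda^n$, and $Z_n=0$ outside the cores of the accumulators and copies.
- **(H2)** On the core of copy $(i,e)$, we have $|Z_n|\le e\sigma\lambda^n\ell_n(i)$. At offsets $|v|\le\lambda^{n-1}$, we have $Z_n=e\sigma\lambda^nq_n(i)$.
- **(H3)** On the core of accumulator $i$, we have $|Z_n|\le\sigma\lambda^n\ell_{n+1}(i)$ at offsets $v\ge-(1+\sigma)\lambda^{n-1}$. At offsets with $|v+\lambda^{n-1}|\le\sigma\lambda^{n-1}$, we have $Z_n=\sigma\lambda^nq_{n+1}(i)$.

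For $n=2$, let $\chi(v)=\min(1,(2-|v|)^+)$. Prescribe $Z_2$ to be $e\sigma\lambda^2q_2(i)\chi(v)$ at copy $(i,e)$, to be $\sigma\lambda^2q_3(i)\chi(v)$ at accumulator $i$, and to be zero elsewhere. Let $H=(D_2+Z_2)/\delta$. Both its supremum norm and its Lipschitz constant are at most $(\lambda+2K\lambda^2)/\delta\le g$, so $H$ is small. Lemma 2 supplies a regular instance in which (H1)–(H3) hold for $n=2$.

*Step 3: the inductive step.* Assume (H1)–(H3) for $n$. Then $|S_n|\le1$ on $[-Y,Y]$, so Lemma 2(ii) applies.

A bias link reads $s=-\lambda^{n-1}$ and $s'=0$. By (13), the bias links together contribute exactly $D_{n+1}$. The other links have $\Lambda\subseteq[-1,1]$ and readings in $[-1,1]$, so each contributes zero outside the core of its target. It remains to examine those cores.

CASE of copy $(i,e)$. The copy link reads $s'=-\lambda^{n-1}$ and $s=-\lambda^{n-1}+z$, where $z$ is a value of $Z_n$ at accumulator $i$. By (H1), $|z|\le\sigma\lambda^{n-1}/2$. The weight and $\rho$ are both nonnegative. So the offset $p$ at which $s$ is read satisfies

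$$p\ge s\ge-(1+\sigma)\lambda^{n-1},$$

whatever the value of $v$. Thus (H3) gives $|z|\le\sigma\lambda^n\ell_{n+1}(i)$, and by (13),

$$|Z_{n+1}|\le e\lambda|z|\le e\sigma\lambda^{n+1}\ell_{n+1}(i)\le2K\lambda^{n+1}.$$

Suppose further that $|v|\le\lambda^n$. Then $v-s$ and $v-s'$ lie in $[0,2\lambda^{n-1}]$, on which $\rho$ is the identity. So $Z_{n+1}=e\lambda z$. By (12),

$$|p+\lambda^{n-1}|\le(\sigma/2+2g)\lambda^{n-1}\le\sigma\lambda^{n-1},$$

and (H3) gives $z=\sigma\lambda^nq_{n+1}(i)$. This proves (H2) for $n+1$.

CASE of accumulator $i$. Consider the gate link with index $l$. By (H2), and since $2\sigma K=1/2$, both of its readings lie in $[-3\lambda^n/2,-\lambda^n/2]$. Summing (13) over $l$ gives $|Z_{n+1}|\le K\lambda^{n+1}$ on the whole core. This completes the proof of (H1) for $n+1$.

Now let $v\ge-(1+\sigma)\lambda^n$. Then $v-s\ge-\lambda^n$. Hence $\rho(v-s)=-(s-v)^+$, and this has absolute value at most $\lambda^n$. The same holds for $s'$. Both offsets in (12) are therefore at most $3\lambda^n\le\lambda^{n-1}$ in absolute value. By (H2),

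$$s=-\lambda^n+2\eta,\qquad s'=-\lambda^n+\eta,\qquad\text{where }\eta=\sigma\lambda^nq_n(l).$$

With $\tau=v+\lambda^n\ge-\sigma\lambda^n$, the contribution (13) becomes

$$\lambda\Omega_{il}\,\big[(2\eta-\tau)^+-(\eta-\tau)^+\big].$$

The bracket is zero if $q_n(l)=0$. It is also zero if $q_n(l)\le-1$, because then $2\eta<\eta\le\tau$. If $q_n(l)\ge1$, it lies in $[0,\eta]$, and it equals $\eta$ when $\tau\le\sigma\lambda^n$. These are the only possibilities.

Summing over $l$, we obtain $|Z_{n+1}|\le\sigma\lambda^{n+1}\ell_{n+2}(i)$. When $|\tau|\le\sigma\lambda^n$, we obtain $Z_{n+1}=\sigma\lambda^{n+1}q_{n+2}(i)$. This is (H3) for $n+1$.

*Step 4: the reversal set.* Let $n\ge2$ and suppose that $q_n(1)=0$. We check that $S_{n+1}\ge S_n$ on all of $[-Y,Y]$. Outside the cores of the accumulators and copies, this is the inequality $D_{n+1}\ge D_n$. On the core of an accumulator, (H1) gives

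$$S_{n+1}-S_n\ge\lambda^{n-1}-\lambda^n-4K\lambda^n>0.$$

On the core of a copy, (H2) gives $|Z_n|\le\lambda^n/2$. For the output, this is because $\ell_n(1)=q_n(1)=0$. Hence, on the core of any copy,

$$S_n\le-\lambda^n/2\le-3K\lambda^{n+1}\le S_{n+1}.$$

By Lemma 1(ii), $n\notin F$.

Now let $n\ge2$ be arbitrary, and consider tap $1$ at $y=0$. Its reading satisfies $s=S_n(a_1+s)$. By (H1), $|s|\le3K\lambda^n\le\lambda^{n-1}$. Since $8K\sigma=2$, (H2) gives $s=-\lambda^n+2\lambda^nq_n(1)$. Equation (9) now yields the second formula in (11), with $x_0=r_1$ and $w_\infty=r_1-a_1$. If $q_n(1)>0$, then $q_n(1)\ge1$, and so

$$w_{n+1}(x_0)-w_n(x_0)\ge\lambda^n-2K\lambda^{n+1}>0.$$

Thus $n\in F$. Since $1\notin F$, this proves (11).

Finally, $q_2$ and $q_3$ enter the construction only through $H$, whose number of pieces is bounded in terms of $N$. All coefficients and breakpoints, including $\bar w$, come from finitely many rational operations and comparisons. This proves the remaining assertions. □

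It remains to choose the recursion. The two encodings below are standard in the theory of piecewise linear dynamical systems; see [7, 11].

*Proof of Theorem 1.* Let $\alpha_n$ be the indicator of $n\in A$, and put

$$\xi_n=\sum_{j\ge0}2\alpha_{n+2j}\,3^{-j-1}.$$

Then $\xi_n\in[0,1/3]$ if $\alpha_n=0$, and $\xi_n\in[2/3,1]$ if $\alpha_n=1$. Hence

$$\alpha_n=(12\xi_n-6)^+-(12\xi_n-7)^+,\qquad\xi_{n+2}=3\xi_n-2\alpha_n. \tag{14}$$

Define

$$q_n=\big(\alpha_n,\ \alpha_{n+2},\ 1,\ 1+\xi_{n+4},\ 12\xi_{n+4}-6,\ 12\xi_{n+4}-7\big).$$

Every coordinate is zero or has absolute value in $[1,7]$. By (14), the numbers $1$, $\alpha_{n+2}$, $\alpha_{n+4}$, $\xi_{n+4}$ and $\xi_{n+6}$ are fixed linear functions of $q_n^+$. So $q_{n+2}=\Omega q_n^+$ for a matrix $\Omega$ that does not depend on $A$ and has first row $(0,1,0,0,0,0)$. Apply Lemma 3 with $N=6$ and $Q=7$, so that $J=140$, and move ground level back to $0$. □

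*Proof of Theorem 2.* A counter machine has finitely many instructions and nonnegative integer counters $u_1,\dots,u_d$. Instruction $i$ tests whether a specified counter $u_{j(i)}$ is zero. According to the outcome, it changes that counter by $-1$, $0$ or $1$, never making it negative, and selects the next instruction. A designated halting instruction repeats itself forever.

We use the following theorem of Minsky [9]: there is a fixed counter machine for which it is undecidable, given the initial counter values, whether the halting instruction is reached.

Represent a configuration of this machine by the numbers $z_j=2^{-u_j}$ and the indicators $p_i$ of the current instruction. For each $i$, form the two *guards*

$$1-p_i\qquad\text{and}\qquad 1-p_i+2(1-z_{j(i)}).$$

The first vanishes exactly when the current instruction is $i$. The second vanishes exactly when, in addition, $u_{j(i)}=0$. A guard that does not vanish lies in $[1,3]$.

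For each guard $\kappa$ and each $h\in\{0,z_1,\dots,z_d\}$, introduce the coordinate $1+h-3\kappa$. It lies in $[1,2]$ if $\kappa=0$, and in $[-8,-1]$ otherwise. Its positive part is $(1+h)\mathbf 1\{\kappa=0\}$.

Differences of these positive parts give the indicator of each pair (instruction, outcome of the test), and the product of that indicator with each $z_j$. Each such pair determines the next instruction, and multiplies each $z_j$ by one of $1/2$, $1$ and $2$. Therefore the constant $1$ and the next values of all the $p_i$ and $z_j$ are fixed rational linear functions of the positive parts. The same is then true of all coordinates of the next configuration.

Prepend one more coordinate, whose next value is the positive part of $1-3(1-p_{\rm halt})$. This defines a fixed rational matrix $\Omega$ with nonnegative first row. Let $q_2=q_3$ encode the initial configuration, with first coordinate $0$. The hypotheses of Lemma 3 hold with $Q=8$.

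If the machine never halts, then $q_n(1)=0$ for all $n$, and $F$ is empty. If it halts, then $q_n(1)=1$ for all large $n$, and $F$ contains all large $n$. By Lemma 3, $R$ is fixed and $B$ is computable from the initial counter values. A test for $F=\emptyset$ would therefore contradict Minsky's theorem. □

It follows that checking Property (d) up to some horizon calculated from the data cannot establish it.

**Corollary 1.** *In the setting of Theorem 2, no computable function of the description of $B$ bounds $\min F$ over all regular instances with $F\neq\emptyset$.*

*Proof.* The functions $B$ and $C_\theta$ are piecewise polynomial with rational data, and $R$ has finite support. So, for fixed $n$, unfolding the recursion for $V_n$ expresses "$n\in F$" as a first-order sentence over the ordered field of real numbers. Such sentences are decidable by Tarski's theorem [12]. A computable bound on $\min F$ would thus decide whether $F$ is empty. □

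REMARK: Each pair $(B,R)$ constructed above satisfies the hypotheses of [5]. Setting $\theta=0$ and changing nothing else therefore removes every reversal. The reversals at $x_0$ have size of order $\lambda^n$, so the theorems concern exact monotonicity, and do not say that using a wrong horizon is costly. The proofs use both discounting and random recharge. For $\delta=1$ and for deterministic recharge, we have shown only that (d) can fail, by the example of Section 2.

## 4 Other Problems of Dynamic Programming

Theorem 1 resembles the indeterminacy theorem of Boldrin and Montrucchio [2], by which any sufficiently smooth map is the optimal policy of some concave infinite-horizon problem. Mitra and Sorger [10] obtain chaotic policies under mild discounting. In [2], the reward is a freely chosen function of the current and next states, and the discount factor is chosen to suit the map. Here the discount factor, the cost and the recharge are fixed, and only a function of one variable, with a bounded number of pieces, is varied. The object prescribed is also different: it is the dependence of the decision on the horizon.

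The closest earlier work to Theorem 2 that we know is that of Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [1], and the idea of running a counter program inside value iteration appears there. They prove that deciding whether a first action is optimal in a finite Markov decision process is EXPTIME-complete when the horizon is written in binary. Varonka and Watanabe [13] give decidable cases of a reachability problem for the Bellman operators of such processes. The reduction in [1] uses a freely designed transition graph and maxima over discrete actions, neither of which is available in a regular groundwater instance. Lemmas 2 and 3 carry out the computation within a strictly concave problem with one stock and additive noise, and keep pumping monotone in the horizon at every stock below ground level while it runs.

Property (d) corresponds to property (A) of the investment, fighter and bomber problems surveyed by Weber [14]. Our results say nothing about those problems, since the construction depends on a cost that varies with the stock. Within the family (3), and for every discount factor in $(0,1)$, they show that the guarantee of [5] holds at $\theta=0$ and nowhere else.
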